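# Constant-Width RASP Encoders That Match, Count and Sort Need Logarithmic Depth for the Path-Star Task

Claude

*Autonomous unpublished manuscript*

## Abstract

In the path-star task, a model reads the shuffled edges of a star with $D$ arms of length $M$ and must find the arm ending at a given target. Frydenlund (2024) solved it with RASP programs of depth $O(\log M)$ and conjectured that constant depth is impossible.

We prove this, unconditionally and on random instances, for bidirectional programs of constant width and logarithmic precision whose heads either aggregate over exact matches or count smaller keys. This class contains every encoder program in that work. It can count, hash and sort, and its position-wise operations and positional encodings are arbitrary. For fixed $M$ and $D\to\infty$, its optimal depth is $\log_3 M\pm O(\log\log M)$, and accuracy vanishes below that range. In the same regime, iterative decoding at a fixed depth needs $\Omega(\sqrt M)$ passes. For fixed $D\ge3$ and $M\to\infty$, constant-depth programs in the class stay at chance. Outside the class the conjecture has an exception: a selector with two order comparisons solves $D=2$ in four layers.

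## 1 Introduction

A transformer can follow a chain of $M$ facts in about $\log M$ layers by joining short pieces into longer ones. It is widely expected that nothing much faster exists. For bidirectional models that can count exactly and do arithmetic on positions, this expectation has rested on unproven complexity assumptions.

The path-star task (Bachmann and Nagarajan, 2024) isolates the question. We determine its depth, up to a lower-order term, in a fragment of RASP that includes the one Frydenlund (2024) used to study encoders. We define the task and the fragment in Secs. 1.1 and 1.2, discuss earlier work in Sec. 1.3, and give the results in Sec. 2.

### 1.1 The Path-Star Task

The graph $G$ consists of a start node $s$ and $D$ directed arms that share only $s$. Each arm has $M$ nodes, counting $s$, so there are $n=D(M-1)$ edges. Nodes receive distinct, uniformly random labels from a vocabulary $V$ of $O(\log n)$-bit integers.

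The input lists the edges in uniformly random order, with $(u,v)$ written as `u v |`. It also names $s$ and the last node $t$ of a random arm. The *leading nodes* are the $D$ neighbours of $s$, and $l_t$ is the one on the arm of $t$.

We study the prediction of $l_t$, for which chance is $1/D$. Under teacher-forcing, each later node can be found from its predecessor by one lookup. This is known as the Clever Hans cheat.

### 1.2 RASP encoders

RASP (Weiss et al., 2021) describes a transformer as alternating position-wise maps and attention operations. We use the following version.

A *program of size $w$* has at most $wn$ positions, which may include padding or mask tokens, and at most $w$ heads per layer. A *word* has $\lceil w\log_2 n\rceil$ bits. Each position holds a state, initially a function of its token.

For every head, position $i$ computes from its state two words, a key $k_i$ and a query $q_i$. Heads are of two kinds.

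- In a *match head*, each position also computes a value $v_i$ in a commutative monoid whose elements are words. Position $i$ receives $\sum_{j:\,k_j=q_i}v_j$.
- In a *rank head*, position $i$ receives $|\{j:k_j<q_i\}|$.

The new state is a function of the old state and the words received. There is no attention mask. All functions are arbitrary, and may depend on the position, the layer, $D$ and $M$. States may have any size.

A *pass* runs $L$ layers and outputs one word at each of at most $w$ fixed positions. A program may make $T$ passes. Each pass starts afresh from the tokens and the outputs of earlier passes, which every position sees. Ordinary prediction is the case $T=1$. When $M$ is fixed, a pass can output a whole draft of the arm, so the definition also covers $T$-step iterative decoding.

Match heads give lookups, counts, means, maxima and modular sums, over groups of any size. Rank heads give sorting and prefix counts. All five non-causal listings of Frydenlund (2024) use only match heads.

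### 1.3 The constant-depth conjecture

Frydenlund (2024) gave a constant-depth program for the case where each arm is listed contiguously, and conjectured that none exists when the edges are shuffled.

The obvious argument is that each layer enlarges a position's view by a constant factor. That premise is false. After one layer, every position can depend on every edge through hashes, parities or linear sketches, and later layers can use these to decide where to attend.

Earlier lower bounds avoid this difficulty in three ways.

*They assume a conjecture.* Sanford et al. (2024) derived a logarithmic bound for $k$-hop retrieval from the one-versus-two-cycles conjecture. Liu et al. (2025) obtained conditional bounds of this kind for nearest-neighbour attention, including exact-match attention. These are the closest results to ours. They permit much greater width.

*They use the causal mask.* Chen et al. (2024) proved unconditional bounds for general decoder-only transformers, and explained why comparable bounds for encoders would be a breakthrough in circuit complexity.

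*They restrict the arithmetic or the fan-in.* Unique hard attention lies in $\mathsf{AC}^0$ (Hao et al., 2022), where lower bounds for short paths are known (Beame et al., 1998; Rossman, 2014). One match head already computes parity, so those bounds do not apply. The locality of logics with aggregation (Hella et al., 2001) requires unordered node labels. The depth hierarchy of Yang et al. (2025) concerns uniform, fixed-precision models. The round bounds of Roughgarden et al. (2018) rely on bounded fan-in.

Our bound uses instead the fact that the program has only linearly many keys and queries.

## 2 Methods and Results

### 2.1 The depth of the task

**Theorem 1.** *Fix $L,T,w$ and $M\ge(11LT)^2\,3^L$. As $D\to\infty$, the best accuracy on $l_t$ among programs of size $w$ with $T$ passes of $L$ layers tends to $0$.*

**Theorem 2.** *Fix $L,T,w$ and $D\ge3$. As $M\to\infty$, every such program has accuracy at most $1/D+o(1)$.*

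Two constructions, given in Appx. C, complement these bounds.

**Proposition 3.** *For all $D$ and $M\ge3$, a one-pass program of constant size with $\lceil\log_3(M-1)\rceil+2$ layers finds $l_t$ on every input.*

**Proposition 4.** *Suppose a head may also count the positions that satisfy two order comparisons at once, as full RASP allows. Then four layers find $l_t$ for $D=2$ and every $M$.*

Let $L^*(M)$ be the least depth at which one-pass programs of some constant size reach accuracy $1/2$ for all large $D$. The size may depend on $M$. Theorem 1 and Proposition 3 give

$$\log_3M-2\log_3\log_3M-O(1)\ \le\ L^*(M)\ \le\ \log_3M+3 .$$

For fixed $L$, Theorem 1 also shows that $\Omega(\sqrt M)$ passes are necessary.

We prove Theorem 1 by examining three ways a shallow program might succeed and ruling out each in turn.

### 2.2 Simplifying the task

Let $N_j$ be the set of nodes at distance $j$ from $s$. We identify an edge $(u,v)$ with its outer endpoint $v$. Its *depth* is $j$ if $v\in N_j$, and its *content* is $u$.

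The *frame* consists of the sets $N_j$, the target $t$, and the place of each edge in the list. Given the frame, the contents at depth $j$ form a uniformly random bijection $N_j\to N_{j-1}$, independently for $2\le j\le M-1$. We fix the frame and let the program depend on it.

Call a tokenization *local* if each token is a function of the content of at most one fixed edge, which its position *sees*, and each edge is seen by at most $w$ positions. The standard tokenization is local. We prove the following stronger statement.

**Proposition 5.** *Fix $L,T,w$, $M\ge(11LT)^23^L$ and $\delta>0$. The following holds for all large $D$, every frame, every local tokenization, and every program of size $w$ with $T$ passes of $L$ layers. If $y$ is the list of outputs and $S_y\subseteq N_1$ is any set determined by $y$, then*

$$\Pr[l_t\in S_y]\le \mathbb E|S_y|/D+\delta .$$

Taking $|S_y|\le1$ gives Theorem 1. Until Sec. 2.7, constants in $O(\cdot)$ depend only on $L,T,M,w$ and any subscripts, and $o(\cdot)$ refers to $D\to\infty$. Unmarked logarithms have base 2.

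A *cell* is a position at a given layer $0,\dots,L$ of a given pass. For a cell $c$ above layer 0, let $c^-$ be the same position one layer earlier.

A *bucket* is a pair $(H,z)$, where $H$ is a match head in a given layer and pass and $z$ is a word. A cell of the preceding layer *touches* this bucket if its key or query for $H$ equals $z$. The bucket's *sum* is the sum of the values with key $z$. On any input there are $O(D)$ cells and $O(D)$ touches.

Suppose some set of buckets is declared *announced*. The *parents* of $c$ are $c^-$ and the cells whose keys match a query of $c^-$ in an unannounced bucket. The *cone* of $c$ is the set of edges seen by its layer-0 ancestors, where $c$ counts as its own ancestor.

Rank heads create no parents. For each of them, sort its keys and queries together, breaking ties by placing queries first and then by position. A query's answer is then the number of keys before it. For a set $U$ of cells, the *$U$-pattern* records, for each place in these sorted lists, whether the item is a key and whether it comes from $U$. It has $O(D)$ bits.

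**Lemma 6.** *Let $U$ be closed under taking parents. The states, parents and cones of the cells in $U$ are determined by:*

- *the set $U$ and the $U$-pattern;*
- *the contents seen by the layer-0 cells in $U$;*
- *the names and sums of the announced buckets;*
- *the outputs of earlier passes.*

*This also holds for any initial part of the computation.*

*Proof.* Induct on the layer, starting from layer 0, where the claim is immediate. If $c\in U$, then $c^-\in U$, so its state and queries are known. The sum of an announced bucket is given. For an unannounced bucket queried by $c^-$, all cells with the matching key lie in $U$, so we can find them and add their values. For a rank head, we sort the items that come from $U$ and align them with the pattern. ∎

An edge's content takes about $\log D$ bits to describe. Throughout the proof, spending $O(1)$ bits per cell is therefore negligible.

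### 2.3 First hypothesis: buckets mix information at every scale

Define an undirected graph $\Gamma$, depending on the input, whose vertices are the edges of $G$, the cells and the buckets. Join each edge of $G$ to the layer-0 cells that see it, each $c$ to $c^-$, and each cell to the buckets it touches. Every vertex other than a bucket has degree at most $\Delta_0=wT+2w+2$.

For an integer $\Delta\ge\Delta_0$, call a bucket *heavy* if its degree exceeds $\Delta$, and *light* otherwise. There are $O(D/\Delta)$ heavy buckets. Let $\Gamma_\Delta$ be $\Gamma$ with these removed. Put $h=6L+6$. Given $K$, call an arm *tame* if each of its edges has at most $K$ vertices within distance $h$ in $\Gamma_\Delta$.

Every arm is tame for $K=(1+\Delta)^h$, but we need $K$ much smaller than $\Delta$. The next lemma supplies a $K$ that does not depend on $\Delta$. The search for such a scale follows lower bounds for bounded-depth superconcentrators (Dolev et al., 1983), and the limit argument is in the style of Benjamini and Schramm (2001).

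**Lemma 7.** *Take any sequence of frames, local tokenizations and programs with $D\to\infty$, and any $\eta>0$. There are a subsequence and a constant $K$ with the following property. For every fixed $\Delta\ge\Delta_0$ and all large $D$ in the subsequence, the expected number of arms that are not tame is at most $\eta D$.*

*Proof.* Choose $G$ and one of its edges at random. For $0\le j\le h$, let $\beta(j,\Delta)$ be the size of the ball of radius $j$ about that edge in $\Gamma_\Delta$. Since $\beta(j,\Delta)\le(1+\Delta)^j$, the array $\beta$ lies in a countable product of finite sets. By compactness, its law converges along a subsequence.

We have $\beta(0,\Delta)=1$, and $\beta$ is nondecreasing in $\Delta$. For $\Delta'\ge\Delta$,

$$\beta(j,\Delta')=\beta(j,\Delta)\quad\Longrightarrow\quad\beta(j+1,\Delta')\le(1+\Delta)\,\beta(j,\Delta).\tag{1}$$

Indeed, nested balls of equal size are equal, and every vertex of $\Gamma_\Delta$ has degree at most $\Delta$ in $\Gamma$.

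Each of these countably many conditions involves finitely many coordinates, so all hold almost surely in the limit. If $\beta(j,\cdot)$ is bounded, it is eventually constant, and then (1) shows that $\beta(j+1,\cdot)$ is bounded. By induction, $\sup_\Delta\beta(h,\Delta)$ is almost surely finite in the limit.

Choose $K$ so that this supremum exceeds $K$ with probability less than $\eta/M$. For each fixed $\Delta$, eventually $\Pr[\beta(h,\Delta)>K]<\eta/M$. There are fewer than $MD$ edges, and the lemma follows. ∎

### 2.4 Second hypothesis: the program jumps along an arm

Sums over heavy buckets might help to bring distant edges of an arm together without visiting the edges between them. We rule this out by compression, in the manner of Gennaro and Trevisan (2000). In this section the announced buckets are exactly the heavy ones.

Two cells are *neighbours* if they are equal or touch a common light bucket. A *probe* is a triple $(c,c',c'')$ in which $c'$ and $c''$ are neighbours of $c$. Its cone is the union of the three cones.

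In $\Gamma_\Delta$, a cell is within distance 3 of its parents, and so within distance $3L+1$ of each edge in its cone. Any two edges in the cone of a probe are therefore within distance $h$.

An arm is *skipped* if the cone of some probe contains two of its edges but misses an edge between them.

**Lemma 8.** *Fix $\eta$ and $K$. If $\Delta$ is a large enough constant, then with probability $1-o(1)$ at most $\eta D$ tame arms are skipped.*

*Proof.* Suppose more are skipped. For each such arm, choose a witnessing probe, two edges $e,e'$ of the arm in its cone, and a missing edge $f$ between them. By tameness, the cone has at most $K$ edges. Keep at least $\eta D/M$ arms whose missing edges have the same depth $j$.

Draw an arc from one kept arm to another if the first arm's chosen cone contains the second arm's missing edge. This digraph has no loops and out-degree at most $K$. It therefore has an independent set of size

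$$z=\left\lfloor\frac{\eta D}{M(2K+1)}\right\rfloor .$$

Let $X$ be the set of missing edges of these $z$ arms, and let $U$ be the set of cells whose cones avoid $X$. Then $U$ is closed under parents and contains the cells of all $z$ chosen probes. Describe $G$ as follows.

1. Give $j$, $X$, $U$, the $U$-pattern and the outputs. This takes $O(D)$ bits.
2. Give the contents of all edges outside $X$. There are $(D!)^{M-2}/z!$ possibilities.
3. Give the names and sums of the heavy buckets. This takes $O(D\log D/\Delta)$ bits.
4. By Lemma 6, the decoder can now list every probe inside $U$ together with every pair of edges in its cone. Mark the chosen entries of this list. This takes $O_\Delta(D)$ bits.

Each marked pair $e,e'$ lies on one arm, on opposite sides of depth $j$. Following known edges from both sides gives that arm's nodes at depths $j-1$ and $j$. This recovers the content of its edge in $X$, so the description determines $G$.

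There are $(D!)^{M-2}$ equally likely graphs. The event therefore has probability at most

$$2^{O(D\log D/\Delta)+O_\Delta(D)}/z! .$$

Since $\log z!\sim\eta D\log D/(M(2K+1))$, this tends to 0 when $\Delta$ is large. ∎

Call two edges *linked* if they lie in the cone of one probe at a layer below $L$.

**Lemma 9.** *On an arm that is not skipped, linked edges differ in depth by less than $3^L$.*

*Proof.* We show by induction that a cell at layer $\ell$ has at most $3^\ell$ edges of the arm in its cone. This is clear for $\ell=0$.

If it holds for $\ell$, a probe at layer $\ell$ has at most $3^{\ell+1}$ such edges. They are consecutive, so their depths differ by less than $3^{\ell+1}$. Any two edges in the cone of a cell $c$ at layer $\ell+1$ lie in the cone of a probe $(c^-,p,p')$, where $p,p'$ are parents of $c$. This gives the induction step, and the bound on probes proves the lemma. ∎

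### 2.5 Third hypothesis: large sums find the answer

Lemma 9 does not finish the proof. The target arm could be an exception, and the answer could be computed in heavy buckets, which lie outside all cones. As in the common-bits method of Valiant (1977), we treat their sums as shared information. We then show that the whole program reduces to a short communication protocol.

In a *blackboard protocol*, all players write simultaneously in each round. A message depends on its writer's input, on public data and on earlier rounds. We need two lemmas, proved in Appx. A and B.

**Lemma 10.** *Fix $R$ and $\varepsilon>0$, and let $r=(R+1)^2$. Players $1,\dots,r$ hold independent uniform permutations $\pi_1,\dots,\pi_r$ of $[m]$. Put $p_0=1$ and $p_a=\pi_a(p_{a-1})$. Suppose each player writes $\lfloor\varepsilon m\log m\rfloor$ bits in each of $R$ rounds. Then any set $S\subseteq[m]$ determined by the board satisfies*

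$$\Pr[p_r\in S]\le\mathbb E|S|/m+C_R\,\varepsilon+o(1)$$

*as $m\to\infty$, uniformly over protocols. The constant $C_R$ depends only on $R$.*

**Lemma 11.** *Suppose a constant number of parties hold, between them, $O(D)$ distinct integers of $O(\log D)$ bits. With public randomness, four rounds and $o(D\log D)$ bits, they can publish which party holds each place in the sorted order. The error probability is $o(1)$.*

**The players.** Put $R=(9L+1)T$ and $r=(R+1)^2\le(11LT)^2$. Let $m=\lfloor\rho D\rfloor$ for a small constant $\rho>0$. Let $F$ consist of the target arm and $m-1$ other arms chosen uniformly at random.

The *private edges* of player $a$ are the edges of $F$ at depth $2+(r-a)3^L$. These depths are at most $M-1$ by our assumption on $M$. The public data are the set of nodes on $F$, the contents of all other edges, and some random hash functions.

The pair $(G,F)$ is uniformly distributed. The pairs consistent with the public data are exactly those obtained by choosing the $r$ private bijections freely. Given the public data, the players thus hold independent uniform bijections between sets of size $m$. After relabelling along public edges, $l_t$ is the pointer $p_r$ of Lemma 10.

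**The invariant.** The protocol will announce a set of buckets that includes all heavy ones. Its cones are therefore subsets of those in Sec. 2.4. The word "linked" keeps its meaning from that section.

A private edge is *hidden* until its holder *discloses* it by writing its name and content. A player *owns* a cell if its cone contains one of her hidden edges. A cell with no owner is *public*.

For the part of the computation simulated so far, we maintain that each cell has at most one owner and that the board shows:

- the owner of each cell;
- the names and sums of the announced buckets;
- the owner and type, key or query, of each item in each sorted list;
- the outputs of completed passes.

The public cells are closed under parents, and so is their union with any one player's cells. By Lemma 6, everyone knows the states of the public cells, and each player knows the states and cones of her own.

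Whenever a player discloses edges, she also writes $O(D)$ bits saying which cells and sorted items she still owns. At layer 0 of a pass, ownership is already known to all.

**One layer.** Put $Z=\lceil\log\log D\rceil$, and let $\phi$ be a public, uniformly random map from buckets to $[DZ]$. The players simulate layer $\ell$ in nine rounds.

1. Each player names the buckets of this layer touched by more than $\Delta/(r+1)$ of her cells. These are announced, as are those touched by more than $\Delta/(r+1)$ public cells. This announces $O(D/\Delta)$ buckets, including every heavy one.
2. Each player writes her contribution to each announced sum. She also writes a vector of $DZ$ bits marking the hash of every unannounced bucket of this layer that her cells touch.
3. If one of her cells touches such a bucket whose hash another player has marked, she discloses all hidden edges in that cell's cone. Afterwards, no unannounced bucket of this layer is touched by cells of two owners.
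4. Each player marks the cells $c$ at layer $\ell$ that have a parent she owns. She can decide this if $c^-$ is hers or public. If $c^-$ belongs to another player, round 3 ensures that she owns no parent of $c$.
5. For every cell marked by two or more players, each of them discloses the hidden edges in the cones of the parents she owns. Each then reports which cells at layer $\ell$ still have a parent of hers. Every such cell now has at most one owner.

In rounds 6–9 they apply Lemma 11 to all rank heads in parallel, with the public cells as one extra party. Items are made distinct by appending their tie-breaking data. Each party also lists the types of its items in sorted order. This restores the invariant.

After each pass, the owners of the output cells write the outputs. The protocol has $R$ rounds, and unless a merge fails, the board and the public data determine $y$.

**The cost.** Consider the run in which every merge is correct. It agrees with the real run with probability $1-o(1)$. Apart from disclosures, it uses $O(D\log D/\Delta)+o(D\log D)$ bits. An edge can be disclosed for only two reasons.

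The first is a hash collision between two different touched buckets. The set of touched buckets depends only on $G$, and each collides with probability $O(1/Z)$. Cones have $O_\Delta(1)$ edges, so this causes $o(D)$ disclosures in expectation.

The second is that the edge is linked to a private edge of another player. In round 3 the link comes from two neighbouring cells, and in round 5 from a probe $(c^-,p,p')$. We count the arms of $F$ on which this can happen.

- The target arm, and the arms with an edge within distance $h$ of one of its edges, number $O_\Delta(1)$.
- By Lemmas 7 and 8, at most $(2\eta+o(1))D$ arms in expectation are skipped or not tame. Given $G$, each arm other than the target lies in $F$ with probability at most $\rho$.
- On any remaining arm, Lemma 9 shows that the linked private edge lies on a different arm, which is not the target. By tameness there are at most $MK$ candidates for it. Two given non-target arms both lie in $F$ with probability at most $\rho^2$. This contributes at most $MK\rho^2D$ arms in expectation.

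Each arm has at most $r$ private edges, and each disclosure takes $O(\log D)$ bits. The expected total length is therefore at most

$$\Big(O\big(\eta+K\rho+\tfrac1{\rho\Delta}\big)+o(1)\Big)\,m\log m.\tag{2}$$

### 2.6 Proof of Proposition 5

Suppose the proposition fails for some $\delta$ along a sequence with $D\to\infty$. Choose $\varepsilon$ with $C_R\varepsilon\le\delta/4$. Then choose, in order:

- a small $\eta$;
- the subsequence and the constant $K$ from Lemma 7;
- a small $\rho$;
- a large $\Delta$, for which Lemma 8 also applies.

Because $K$ does not depend on $\Delta$, we can make (2) at most $(\delta/8)\lfloor\varepsilon m\log m\rfloor$ for large $D$.

Pad or truncate every message to $\lfloor\varepsilon m\log m\rfloor$ bits. By Markov's inequality, the board and the public data still give a guess $\hat y$ with $\Pr[\hat y\ne y]\le\delta/8+o(1)$.

Let $F_1$ be the set of leading nodes of $F$. Apply Lemma 10 to $S_{\hat y}\cap F_1$ for each value of the public data, and then replace $\hat y$ by $y$ on both sides. This gives

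$$\Pr[l_t\in S_y]\le\mathbb E|S_y\cap F_1|/m+\delta/2+o(1).$$

The set $F_1$ is a uniform $m$-subset of $N_1$. For a fixed $S$, the inequality of Hoeffding (1963) for sampling without replacement gives

$$\Pr\big[\,|S\cap F_1|/m>|S|/D+\delta/4\,\big]\le e^{-\delta^2m/8}.$$

There are only $D^{O(1)}$ possible values of $y$. A union bound now yields $\Pr[l_t\in S_y]\le\mathbb E|S_y|/D+3\delta/4+o(1)$, a contradiction. This proves Proposition 5 and Theorem 1. ∎

### 2.7 Changing the number of arms

To prove Theorem 2, we turn many short arms into a few long ones. We use a tour of the graph, as in the logspace reductions of Cook and McKenzie (1987).

*Proof of Theorem 2.* Suppose programs reach accuracy $\alpha\ge1/D+\delta$ for infinitely many $M$. Put

$$M'=(11LT)^23^L,\qquad D'=2\left\lfloor\frac{M-1}{4(M'-1)}\right\rfloor .$$

Let $G'$ be a random graph with these parameters, a fixed frame, and target $t'$. Order its arms by their leading nodes.

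Give each non-start node $v$ two copies, $v^\downarrow$ and $v^\uparrow$. Form one directed path that goes out along the first arm on the $\downarrow$ copies, returns on the $\uparrow$ copies, and then does the same for each later arm. Extend it by fixed nodes until it has $M-1$ nodes.

Take $D$ copies of this path and attach their first nodes to a new start node. Cross copies 1 and 2 at the edge from $t'^\downarrow$ to $t'^\uparrow$. Cross copies 2 and 3 at the edge between the tours of arms $D'/2$ and $D'/2+1$. This is a path-star graph with parameters $D,M$. Take the last node of copy 1 as its target.

Trace back from that target. If $t'$ is on one of the first $D'/2$ arms, we end in copy 2. Otherwise we end in copy 3.

Now label the nodes and order the edges at random. For every $G'$, the result has the distribution of Sec. 1.1. Let $A$ be the label of the first node of copy 2. In the first case, the program outputs $A$ with probability $\alpha$. In the second, given the instance, $A$ is uniform among the wrong leading nodes by symmetry. It is then output with probability at most $(1-\alpha)/(D-1)\le1/D$.

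Testing whether the output equals $A$ thus identifies the half containing $l_{t'}$ with probability at least $1/2+\delta/2$. Fix a labelling and an order that achieve this.

Each token now depends on at most one edge of $G'$, and each edge affects at most $2D$ tokens. There are $O(D')$ positions, and words have $O(\log D')$ bits. We thus have a program of constant size on a local tokenization of $G'$. Taking $S_y$ to be the predicted half contradicts Proposition 5. ∎

### 2.8 What extra layers buy under teacher-forcing

**Corollary 12.** *Let $|V|=O(n)$, and fix $L\ge2$, $M\ge(11L)^23^L$ and a large enough $w$. Suppose each next-token distribution is a function of the output of a one-pass, $L$-layer program of size $w$. As $D\to\infty$, the least expected teacher-forced loss on the arm is $(1+o(1))\log D$.*

*Proof.* Let $S_y$ contain the leading nodes with predicted probability above $1/(\delta D)$. Then $|S_y|\le\delta D$. By Proposition 5, the loss on $l_t$ is at least $\log(\delta D)$ with probability at least $1-2\delta$. This holds for every $\delta>0$.

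Conversely, two layers implement the Clever Hans cheat. The first attaches $u$ to the token $v$ of each edge, and the second looks up the successor of the previous node. Copying $s$ and guessing $l_t$ uniformly from $V$ gives total loss $\log|V|=\log D+O(1)$. ∎

To leading order, then, the cheat is optimal at every depth from 2 up to $\log_3M-O(\log\log M)$.

A fully masked objective behaves differently. By Appx. C, $L$ layers recover the last $3^{L-2}$ nodes of the arm with no ground-truth input. Each added layer triples the number of targets that this construction gets right.

## 3 Conclusion

For constant-width, logarithmic-precision encoders with match and rank heads, the constant-depth conjecture holds for every fixed $D\ge3$. With many arms, joining three path segments per layer is optimal up to $O(\log\log M)$ layers. Exact counting, sorting, arbitrary positional encodings and linearly many extra tokens do not change the leading term.

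The proof also says why. At a suitable scale, such a program is a bounded local computation together with a small number of large sums. The local part can extend a typical arm only by joining adjacent pieces. The sums are exchanged in too few rounds to cover the remaining distance.

## 4 Limitations

The lower bounds concern a fragment of RASP. They do not cover general softmax scores, arbitrary selection predicates, or prefix sums of word-sized values. Constant width is also essential to the proof. At polynomial width, exact-match attention simulates massively parallel computation (Liu et al., 2025), where superconstant round bounds face a known barrier (Roughgarden et al., 2018).

Lemma 7 uses compactness, so we give no explicit rate of convergence. Theorem 1 shows that accuracy tends to zero, but not that it is $O(1/D)$. The theorems do not apply at the experimental value $M=5$, and they make no claim about gradient descent.

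We do not know whether $D=2$ has a constant-depth solution inside our class. There is also a gap between our $\Omega(\sqrt M)$ passes and the $O(M)$ passes of reverse-order decoding.

## A Pointer Chasing on a Blackboard

We prove Lemma 10. Classical round bounds (Nisan and Wigderson, 1993) apply to at most linear communication, whereas our protocol uses $\varepsilon m\log m$ bits. The square in $r=(R+1)^2$ is natural at this budget: for two parties, Zhang (2026) follows $r$ permutations in $O(\sqrt r)$ rounds with $O(rm\log\log m)$ bits. Our use of random revealed entries is related to the conditioning argument of Raghavendra and Tan (2012).

For each $a$, draw $\theta=\lceil\sqrt m\rceil$ independent uniform points $x_{a,i}$. Call the list of pairs $(x_{a,i},\pi_a(x_{a,i}))$ the *sample* of $a$. The protocol does not use the samples.

Let $\mathcal H_\tau$ consist of the first $\tau$ rounds and all samples. Given $\mathcal H_\tau$, the permutations are independent, and each is uniform among those consistent with its holder's messages and sample.

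Let $P_a^\tau$ be the matrix with entries $\Pr[\pi_a(x)=x'\mid\mathcal H_\tau]$. It is doubly stochastic. It depends only on the rounds before $\tau$, on player $a$'s message in round $\tau$, and on her sample.

Write $\|A\|=\frac1m\sum_{x,x'}|A_{xx'}|$. This norm does not increase under multiplication, on either side, by a nonnegative matrix with row and column sums at most 1. Let $J$ have all entries $1/m$, and let $\mathbf u$ be one of its rows.

**Step 1: most of the mass is in small entries.** For $P=P_a^\tau$, obtain $\hat P$ by setting the entries above $m^{-0.9}$ to zero. A row has at most $m^{0.9}$ such entries. If their total is $\mu$, the row has entropy at most $1+(1-\mu/10)\log m$.

The board has at most $Rr\varepsilon m\log m$ bits and the samples have $o(m)$ bits. By subadditivity of entropy,

$$\log m!-Rr\varepsilon m\log m-o(m)\ \le\ H(\pi_a\mid\mathcal H_\tau)\ \le\ m+\big(1-\tfrac1{10}\mathbb E\|P-\hat P\|\big)m\log m .$$

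Hence $\mathbb E\|P-\hat P\|\le\gamma+o(1)$, where $\gamma=10Rr\varepsilon$.

**Step 2: a message between two neighbours adds little.** Let $\tau\ge1$ and $1<a<r$. Put $X=P_{a-1}^{\tau'}$ and $Y=P_{a+1}^{\tau''}$, where $\tau',\tau''\le\tau$. We claim that

$$\mathbb E\|X(P_a^\tau-P_a^{\tau-1})Y\|\le4\gamma+o(1).\tag{3}$$

Replacing $X,Y$ by $\hat X,\hat Y$ changes the norm by at most $2\|X-\hat X\|+2\|Y-\hat Y\|$, whose expectation is at most $4\gamma+o(1)$. Fix indices $b,b'$ and put

$$W=\sum_x\hat X_{bx}\hat Y_{\pi_a(x)b'},\qquad \tilde W=\frac m\theta\sum_{i=1}^\theta\hat X_{bx_{a,i}}\hat Y_{\pi_a(x_{a,i})b'} .$$

The points $x_{a,i}$ are independent of $(X,Y,\pi_a)$. Given this triple, $\tilde W$ is an average of $\theta$ independent variables in $[0,m^{-0.8}]$ with mean $W$. So

$$\mathbb E|W-\tilde W|\le m^{-0.8}\theta^{-1/2}\le m^{-1.05}.$$

Let $\mathcal G$ be $\mathcal H_\tau$ without player $a$'s message in round $\tau$. It determines $X$, $Y$ and $\tilde W$. Since messages are simultaneous,

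$$\mathbb E[W\mid\mathcal H_\tau]=(\hat XP_a^\tau\hat Y)_{bb'},\qquad\mathbb E[W\mid\mathcal G]=(\hat XP_a^{\tau-1}\hat Y)_{bb'} .$$

By Jensen's inequality, each differs from $\tilde W$ by at most $m^{-1.05}$ in expected absolute value. Summing over $b,b'$ and dividing by $m$ gives $2m^{-0.05}$. This proves (3).

**Step 3: long products are nearly uniform.** For every window of $2\tau+1$ players,

$$\mathbb E\|P_a^\tau P_{a+1}^\tau\cdots P_{a+2\tau}^\tau-J\|\le4\tau^2\gamma+o(1).\tag{4}$$

For $\tau=0$ the left side is $O(\theta/m)$. For $\tau\ge1$, lower the superscripts of the $2\tau-1$ interior factors one at a time. By (3), this costs at most $4(2\tau-1)\gamma+o(1)$. Then replace the interior product by $J$ using the induction hypothesis. The two outer factors leave $J$ unchanged.

**Step 4: the pointer stays nearly uniform.** Let $\nu_\tau$ be the law of $p_{(\tau+1)^2}$ given $\mathcal H_\tau$, and put $e_\tau=\mathbb E\|\nu_\tau-\mathbf u\|_1$. Then $e_0=O(\theta/m)$.

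For $\tau\ge1$, let $B=P_{\tau^2+1}^\tau\cdots P_{(\tau+1)^2}^\tau$, which has $2\tau+1$ factors. Conditional independence gives $\nu_\tau=\mathbb E[B(p_{\tau^2},\cdot)\mid\mathcal H_\tau]$.

Given $\mathcal H_{\tau-1}$, the matrix $B$ depends only on the permutations of players after $\tau^2$. It is therefore conditionally independent of $p_{\tau^2}$, whose conditional law is $\nu_{\tau-1}$. Each row's distance from $\mathbf u$ lies in $[0,2]$, so

$$e_\tau\le\mathbb E\|B(p_{\tau^2},\cdot)-\mathbf u\|_1\le\mathbb E\|B-J\|+e_{\tau-1}.$$

By (4), $e_R\le4R^3\gamma+o(1)$. Since $S$ is determined by $\mathcal H_R$, the lemma follows. ∎

## B Merging Sorted Lists

We prove Lemma 11. Put $Z=\lceil\log\log D\rceil$. Pad the integers to a common length and cut each into $Z^2$ blocks of $O(\log D/Z^2)$ bits, most significant first.

*Round 1.* Each party writes every $Z$-th integer of its sorted list. Together these cut the line into $O(D/Z)$ half-open intervals, each containing at most $Z$ integers of any party. It remains to compare the *contested pairs*: integers of different parties in the same interval. There are $O(DZ)$ of these.

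*Round 2.* Each party writes how many integers it has in each interval. In sorted order, it also writes a public, uniformly random $Z$-bit hash of every block of every integer. For each contested pair, select the first block whose hashes differ, or the last block if there is none.

Call a pair *bad* if its prefixes before the selected block differ. For every other pair, the selected block decides the comparison. A pair is bad only if its first differing blocks have equal hashes, which has probability $2^{-Z}$. By Markov's inequality, there are at most $D/Z$ bad pairs with probability $1-O(Z^22^{-Z})$.

*Round 3.* For each contested pair, both parties write the selected block. They locate the bad pairs by standard Reed–Solomon syndrome decoding, as follows.

Fix a prime field of size $D^{O(1)}$ that exceeds all the integers and the number of pairs. For each two parties, number their contested pairs by $j=1,2,\dots$. Each of the two writes $\sum_jx_jj^i$ for $0\le i<2\lceil D/Z\rceil$, where $x_j$ is its prefix in pair $j$.

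Subtracting gives the same sums for the difference of the two prefix vectors, whose support is the set of bad pairs. Any $2\lceil D/Z\rceil$ columns of this Vandermonde system are independent. So the sums determine that difference whenever it has at most $D/Z$ nonzero entries.

*Round 4.* The integers in the bad pairs are written in full. If decoding finds no vector this sparse, the protocol fails and nothing is written.

The total length is $O(D\log D/Z+DZ^3)=o(D\log D)$. ∎

## C Path-Star RASP Programs

In both programs, the first layer uses positions as keys. The second token of each edge $(u,v)$ fetches $u$, and every position fetches $s$ and $t$.

### C.1 Tripling (Proposition 3)

This program refines the doubling of Sanford et al. (2024) and Frydenlund (2024). A growth rate of $3^L$ also appears in the analysis of Ye et al. (2025).

Put $\lambda=M-2$, $g=\lceil\log_3(M-1)\rceil$ and $\lambda_i=\lfloor\lambda/3^{g-i}\rfloor$. Then $\lambda_0=0$ and $\lambda_g=\lambda$. A *segment* is a directed path that avoids $s$, and its length is its number of edges.

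After $i$ further layers we maintain two properties. Every segment of length $\lambda_i$ or $\lambda_i+1$ has its endpoints stored at exactly one position. Each position stores at most one segment of each length. For $i=0$, the position of $(u,v)$ stores the single node $v$ and, if $u\ne s$, the edge itself.

Both $\lambda_{i+1}$ and $\lambda_{i+1}+1$ lie between $3\lambda_i$ and $3\lambda_i+3$. Each is therefore a sum of three stored lengths. Fix one such sum for each.

The holder of a possible middle piece uses one match head to find the left piece ending at its first node, and another to find the right piece starting at its last node. These are unique when they exist. If both exist, it stores the joined segment. Four heads handle both lengths.

In a final layer, the output position looks up the segment of length $\lambda$ ending at $t$. Its first node is $l_t$. ∎

The same construction with $g=L-2$ finds the node $\lambda$ steps before $t$, for any $\lambda\le M-2$ with $\lambda<3^{L-2}$. Running one copy for each such $\lambda$ gives the claim in Sec. 2.8.

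### C.2 Two arms (Proposition 4)

This program uses the link between cycles and inversions, which Niemistö exploited in order-invariant logic (see Harwath and Schweikardt, 2016, Example 2.5).

Let $a<b$ be the leading nodes, and let $t'$ be the final node other than $t$. Replace the edges $(s,a)$ and $(s,b)$ by $(t,a)$ and $(t',b)$. The edges now define a permutation of $2(M-1)$ nodes. If $l_t=a$, it has two cycles of equal length and is even. If $l_t=b$, it is one cycle of even length and is odd.

In layer 2, sum $v$ and $v^2$ over the edges leaving $s$, which determines $a$ and $b$. Also sum $v-u$ over all edges. This equals $t+t'-2s$, which determines $t'$. The two edges leaving $s$ can now make the replacement.

In layer 3, each edge $(u,v)$ counts the edges $(u',v')$ with $u'<u$ and $v'>v$. Layer 4 adds these counts, giving the number of inversions. The program outputs $a$ if this number is even and $b$ otherwise. ∎
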